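# Sample Splitting Is Worst-Case Optimal for Search-based Structured Prediction with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search-based structured prediction reduces a sequence of $T$ decisions to cost-sensitive classification. We ask how many structured examples are needed when the only assumption is that the classification problems are learnable. Precisely, on every distribution over the states of one step, $m$ examples must give expected regret at most $\varepsilon(m)$, measured against optimal completion. We consider noise-free problems and curves with $\varepsilon(m)$ nonincreasing and $(m+1)\varepsilon(m)$ nondecreasing.

Giving each step its own share of $n$ examples yields loss at most $\min_{m_1+\dots+m_T=n}\sum_t\varepsilon(m_t)$. We prove that this is *exactly* the worst-case minimax loss when the number of actions is unrestricted. It is optimal up to a constant factor with only $\max\{4,T\}$ actions. These bounds are information-theoretic, so cross-validation, unlabeled data and active learning cannot improve them. For zero-one losses with $k\ge8$ actions and $\varepsilon(m)=d/(m+1)$, the worst-case loss is $\Omega(\min\{1,dT\min\{k,T\}/n\})$ and $O(dT\min\{k^2\log(n+1),T\}/n)$.

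## 1 Introduction

A structured output can be built one decision at a time, with a classifier making each decision. Daumé, Langford and Marcu [8] developed this view into the SEARN algorithm. They bounded its structured loss by roughly $T$ times the average loss of its classifiers, where $T$ is the number of decisions.

Their theorem concerns the true losses of the classifiers, and leaves aside how much data is needed to make those losses small. Suppose that a classifier trained on $m$ independent examples has loss $\varepsilon(m)$. Each structured example supplies a classification example at every step, so one might hope for structured loss about $T\varepsilon(n)$ from $n$ examples.

The difficulty is that later training states are produced by earlier classifiers, which were fitted to the same data. The authors of [8] point out this limitation and suggest two remedies: preventing the classifiers from overfitting, and ten-fold cross-validation. They leave the sample complexity open, and also propose studying semi-supervised and active learning.

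A crude remedy is to divide the data into $T$ parts and use each part for one step. This gives loss about $T\varepsilon(n/T)$, so it needs $T$ times more data than one hoped. We show that, if only learnability of the steps is assumed and there are at least $T$ actions, no algorithm improves on it by more than a constant factor in the worst case. With no bound on the number of actions, even the constant cannot be improved.

For instance, take $\varepsilon(m)=1/(m+1)$ and let $T$ divide $n$. With unrestricted actions, the worst-case minimax loss is exactly $T^2/(n+T)$. SEARN was designed to remove a quadratic accumulation of errors, and the same dependence on $T$ returns as a cost in data.

The lower bounds allow the algorithm to know the family of problems, to see the loss of *every* output on each training input, and to compute without limit.

The remaining sections are as follows:

- Section 2 defines the model and analyzes sample splitting.
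- Section 3 constructs three families of problems.
- Section 4 states and proves the lower bounds.
- Section 5 gives further upper bounds and discusses earlier work.
- Section 6 describes the limitations and open questions.

## 2 Core Definitions

A *search space* has a finite set of inputs, a horizon $T$, and finitely many actions at each state. A *state at step $t$* is a tuple $s=(x,y_1,\dots,y_{t-1})$ consisting of an input and the actions taken so far. We write $s\oplus a$ for $s$ extended by the action $a$, and $[R]$ for $\{1,\dots,R\}$.

**Definition 1 (Problem).** A *loss function* $c$ assigns a number $c(x,y)\ge0$ to each input $x$ and sequence $y$ of $T$ actions, with $\min_y c(x,y)=0$. A *problem* is a loss function together with a distribution $\mathcal D$ over inputs. A *labeled example* is a pair $(x,c(x,\cdot))$. The loss of a predictor $h$ is $L(h)=\mathbb E_{x\sim\mathcal D}\,c(x,h(x))$.

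This is the noise-free case of the definition in [8].

**Definition 2 (Regret).** Let $V(s)$ be the least loss of any completion of $s$. The *regret* of action $a$ at $s$ is $r(s,a)=V(s\oplus a)-V(s)$.

These are the costs that SEARN assigns when it completes a sequence with the optimal initial policy, as in the sequence labeling experiments of [8]. Along the states $s_1,\dots,s_T$ of any output, they telescope:

$$c(x,y)=\sum_{t=1}^T r(s_t,y_t). \tag{1}$$

**Definition 3 (Learning curve).** A *family* $\mathcal C$ is a set of loss functions on one search space. It has *learning curve* $\varepsilon$ if some learner, possibly randomized, has the following property. Take any $c\in\mathcal C$, any step $t$, any distribution $\mu$ over the states at step $t$, and any $m\ge0$. Given $m$ independent examples $(s,r(s,\cdot))$ with $s\sim\mu$, the learner returns a classifier $h$ satisfying

$$\mathbb E\;\mathbb E_{s\sim\mu}\,r(s,h(s))\le\varepsilon(m).$$

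The curve is *regular* if it is positive and nonincreasing, and $(m+1)\varepsilon(m)$ is nondecreasing.

For example, $\varepsilon(m)=\ell+(d/(m+1))^\gamma$ is regular for $\ell\ge0$, $d>0$ and $0<\gamma\le1$.

A *structured learning algorithm* is any randomized map from $n\ge1$ independent labeled examples to a predictor, which may also be randomized. The algorithm may depend on $\mathcal C$ and need not use a classifier. The *minimax loss* is

$$M_n(\mathcal C)=\inf_{\text{algorithms}}\ \sup_{c\in\mathcal C,\ \mathcal D}\ \mathbb E\,L(h).$$

An *active* algorithm knows $\mathcal D$ and adaptively chooses at most $n$ inputs to be labeled before it returns its predictor.

Our baseline is the forward training algorithm of Ross and Bagnell [20], run on disjoint samples. Define

$$S(n)=\min_{m_1+\dots+m_T=n}\ \sum_{t=1}^T\varepsilon(m_t),$$

where the $m_t$ are nonnegative integers. For regular curves, $S(n)\le T\varepsilon(\lfloor n/T\rfloor)$.

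**Proposition 1 (Splitting).** *If $\mathcal C$ has learning curve $\varepsilon$, then $M_n(\mathcal C)\le S(n)$.*

*Proof.* Divide the data into parts of sizes $m_1,\dots,m_T$. To learn the classifier $h_t$, run $h_1,\dots,h_{t-1}$ on part $t$ and give the learner the resulting states with their regrets. Conditional on the earlier classifiers, these states are independent and distributed as the test state at step $t$. The expected test regret at that step is therefore at most $\varepsilon(m_t)$. Now apply Eq (1). ∎

## 3 The Constructions

The three families share the following ingredients.

- **Secrets.** Each input $i$ has a hidden secret $b_i$. Anyone who knows $b_i$ can act on $i$ without regret.
- **Pads.** Each input $i$ has hidden pads $p_i(j,v)$, indexed by another input $j$ and a possible value $v$ of its secret. The regrets at a state of $j$ reveal $b_j$ and $p_i(j,b_j)$. This lets an example of $j$ help on $i$.
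- **A history that uses up help.** To use $j$, a policy must write the value $b_j$ into its state. While that value is recorded there, $j$ gives no further help.

A structured predictor therefore runs out of help. The one-step learner escapes because a state that has used up $j$ also *displays the secret of $j$*. If a distribution often produces such states, then its training states disclose the secrets needed on its test states. A structured predictor cannot create these states for itself, since it does not know the test input's secret.

Each family has one loss function for every setting of its hidden variables. Its search space does not depend on those variables.

### 3.1 The Bidding Family

Fix a regular curve $\varepsilon$ and integers $R\ge2$ and $Q\ge1$. The inputs are $i\in[R]$. The hidden variables are $b_i\in[Q]$ and $p_i(j,v)\in[Q]$, for $j\ne i$ and $v\in[Q]$. There are two kinds of action on input $i$.

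1. A *bid* consists of a list $\Lambda\subseteq[Q]$ of at most $RT$ values and a set of *claims* $(j,v,u)$, with at most one claim for each $j\ne i$. A claim is *valid* if $u=p_i(j,v)$ and no earlier bid contained a claim with the same pair $(j,v)$. The bid costs $0$ if $b_i\in\Lambda$. Otherwise it costs $\varepsilon(w)$, where $w$ is its number of valid claims.
2. A *key action* $(j,v,u)$, with $j\ne i$, costs $0$ if $v=b_i$ and $u=p_j(i,b_i)$. Otherwise it costs $\varepsilon(0)$.

The loss is the sum of the costs. Every state has an action of cost zero, so the regret of an action equals its cost.

### 3.2 The Walking Family

The next family needs far fewer actions. It has $B$ *cells* of $R$ inputs each, with separate hidden variables for each cell. We describe one cell and call its inputs $1,\dots,R$.

The hidden variables are bits $b_i$, $z_i$ and $p_i(j,v)$, for $j\ne i$ and $v\in\{0,1\}$. A state of input $i$ has a *register* $g\in\{0,1\}^{[R]\setminus\{i\}}$, initially zero. An action selects one of the following $2R$ questions and gives a one-bit answer.

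| Question | Correct answer | Effect on the register |
|---|---|---|
| $\mathrm{move}(j)$, $j\ne i$ | $p_i(j,1-g_j)$ | flips $g_j$ |
| $\mathrm{key}(j)$, $j\ne i$ | $z_i+p_j(i,b_i) \bmod 2$ | none |
| $\mathrm{mask}$ | $z_i$ | none |
| $\mathrm{secret}$ | $b_i$ | none |

There are $4R$ actions. A move flips its coordinate whether or not the answer is correct, so the register can be read from the action history.

The loss is the number of wrong answers. Thus the regret is $1$ for a wrong answer and $0$ for a correct one.

### 3.3 The Spot-Check Family

The last family adapts the walk to a zero-one loss on the whole output. Fix integers $d\ge1$ and $1\le\rho\le T/2$. Mark off $\lfloor T/(2\rho)\rfloor$ disjoint *blocks* of $2\rho$ consecutive steps. Each block has its own $2\rho d$ cells, and each cell has $R=\rho+1$ inputs.

An input is *in play* during its own block. At other steps, its actions affect neither the loss nor the register.

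Input $i$ has a secret bit $b_i$. For every step $t$ of its block it has pad bits $p_{i,t}(j,v)$. It also has a hidden *checked pair* $\tau_{i,t}$, which is one of the $2\rho$ pairs $(j,v)$ with $j\ne i$ in its cell and $v\in\{0,1\}$.

An action consists of a question $\mathrm{move}(j)$ or $\mathrm{key}(j)$, an answer bit $u$, and a *guess* bit $\gamma$. There are $8\rho$ actions. While $i$ is in play, the register changes as in Section 3.2, and some actions are *fatal*:

1. A $\mathrm{move}(j)$ is fatal exactly when $\gamma\ne b_i$, $(j,1-g_j)=\tau_{i,t}$, and $u\ne p_{i,t}(j,1-g_j)$ all hold.
2. A $\mathrm{key}(j)$ is fatal unless $\gamma=b_i$ and $u=p_{j,t}(i,b_i)$.

The loss is $1$ if the sequence contains a fatal action, and $0$ otherwise.

Call a state *live* if its input is in play and no fatal action has occurred. A move with the correct guess is never fatal. Hence at a live state the regret is the indicator of a fatal action. At every other state, all regrets are zero.

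## 4 Theoretical Analysis

The first theorem determines the worst case exactly.

**Theorem 1.** *For all $T,n\ge1$ and every regular curve $\varepsilon$,*

$$\sup_{\mathcal C}M_n(\mathcal C)=\min_{m_1+\dots+m_T=n}\ \sum_{t=1}^T\varepsilon(m_t),$$

*where the supremum is over families with horizon $T$, learning curve $\varepsilon$, and any finite number of actions.*

The next two theorems limit the number of actions to $k$. Write $\kappa=\min\{k,T\}$.

**Theorem 2.** *Let $k\ge4$ and $T\ge1$.*

*(a) For every regular curve $\varepsilon$ and every $n\ge1$, some family with at most $k$ actions and learning curve $\varepsilon$ satisfies*

$$M_n(\mathcal C)\ge\frac{T}{224}\,\varepsilon(\lfloor n/\kappa\rfloor).$$

*(b) For every integer $d\ge1$, there is a single family with at most $k$ actions, regrets in $\{0,1\}$ and learning curve $d/(m+1)$ such that, for all $n\ge1$,*

$$M_n(\mathcal C)\ge\frac1{224}\min\Big\{T,\ \frac{dT\kappa}{n}\Big\}.$$

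**Theorem 3.** *For all integers $k\ge8$, $T\ge2$ and $d\ge1$, there is a family of $\{0,1\}$-valued losses with at most $k$ actions and learning curve $d/(m+1)$ such that, for all $n\ge1$,*

$$M_n(\mathcal C)\ge\frac1{2176}\min\Big\{1,\ \frac{dT\kappa}{n}\Big\}.$$

When $k\ge T$, these bounds match Proposition 1, or the trivial bound on the loss, up to constant factors. We have not optimized the constants. The lower bounds in Theorems 1 and 2(a) use the uniform input distribution, and we prove them for active algorithms.

We need three lemmas. The first is the combinatorial fact behind the learner. Its acyclicity argument goes back to Bondy [3], and predicting by orienting edges of a cube is due to Haussler, Littlestone and Warmuth [14].

**Lemma 1 (Forest).** *If a set of edges of the cube $\{0,1\}^U$ contains at most one edge in each coordinate direction, then it can be oriented so that each vertex is the tail of at most one edge.*

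*Proof.* A cycle in the cube uses every direction an even number of times, so these edges contain no cycle. Root each tree at its lexicographically least vertex and orient its edges toward the root. ∎

**Lemma 2 (Learnability).** *The bidding family has learning curve $\varepsilon(m)$. The walking family has learning curve $\min\{1,B/(m+1)\}$. The spot-check family has learning curve $d/(m+1)$.*

*Proof.* Fix the hidden variables and any list of $m+1$ states at one step. Hold out each state in turn, train on the other $m$, and add up the expected regrets at the held-out states. If this *leave-one-out total* is always at most $\beta$, then exchangeability bounds the expected test regret on independent samples by $\beta/(m+1)$.

Call an input *single* if it occurs exactly once among the $m+1$ states. A classifier sees its training states and the test state, so it can tell which inputs are single.

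*Bidding family.* The regrets of the key actions at a training state of $j$ reveal $b_j$ and all pads $p_i(j,b_j)$. Let $i$ be the test input. If $i$ occurs in training, bid with $\Lambda=\{b_i\}$. Otherwise make the following bid:

- Claim $(j,b_j,p_i(j,b_j))$ for every training input $j$.
- Put a value $v$ in $\Lambda$ whenever the pair $(i,v)$ was claimed in the history of a training state whose input is single.

There are fewer than $R$ such states, and each contributes at most $T$ values. The bid is therefore legal.

Let $Z$ be the set of single inputs $i$ for which $(i,b_i)$ was not claimed in the history of any other single input. A held-out state whose input is outside $Z$ has regret zero.

Suppose that $i\in Z$ is held out, and let $j\in Z\setminus\{i\}$. Since $i$ is single and $j\in Z$, the pair $(j,b_j)$ was not claimed in the history of $i$. The claim for $j$ is therefore valid. So the regret is at most $\varepsilon(|Z|-1)$. The leave-one-out total is zero if $Z$ is empty, and otherwise regularity bounds it by

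$$|Z|\,\varepsilon(|Z|-1)\le(m+1)\,\varepsilon(m).$$

*Walking family.* The regrets at a training state of $j$ reveal all its correct answers. In particular, they reveal $b_j$ and all pads $p_i(j,b_j)$ in its cell.

Let the test state have input $i$ and register $g$. Let $U$ be the set of inputs of that cell which occur among the $m+1$ states. The classifier uses the first rule that applies.

1. If $i$ occurs in training, answer $\mathrm{secret}$ with $b_i$.
2. If some $j\in U\setminus\{i\}$ has $g_j\ne b_j$, answer $\mathrm{move}(j)$ with $p_i(j,b_j)$.
3. Otherwise, answer $\mathrm{secret}$ with the guess defined next.

For each single input $j\in U$, let $g^j$ be the register of its state. Let $e_j$ be the edge of $\{0,1\}^U$ whose two endpoints agree with $g^j$ on $U\setminus\{j\}$. This edge has direction $j$. Orient all these edges as in the proof of Lemma 1. The guess is coordinate $i$ of the head of $e_i$.

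Rules 1 and 2 give correct answers. When rule 3 applies, the true vector $b_U=(b_j)_{j\in U}$ is an endpoint of $e_i$. The guess is wrong only if $b_U$ is the tail of $e_i$.

The oriented graph of a cell depends only on the $m+1$ states, and not on which of them is held out. Since $b_U$ is the tail of at most one edge, each cell contributes at most one leave-one-out error. The total is at most $B$. Regrets are also at most $1$, which gives the stated curve.

*Spot-check family.* Let $t$ be the common step. Discard the training states whose regret vector is zero; these are exactly the states that are not live. At a live state of $j$, the key actions reveal $b_j$ and all pads $p_{i,t}(j,b_j)$.

A test state that is not live costs nothing, so the classifier treats its test state as live. It follows the three rules above, defining $U$ and single inputs from the retained states and the test state:

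1. Under rule 1, it makes any move with the correct guess.
2. Under rule 2, it makes the indicated move with the correct answer and any guess.
3. Under rule 3, it uses the guess from the forest, with a uniformly random move and a uniformly random answer.

The first two actions are never fatal. By the forest argument applied to the live states, at most one held-out live state per cell receives a wrong guess under rule 3. Its action is fatal with probability at most $1/(2\rho)$, because it must select the checked input and give the wrong answer. At most $2\rho d$ cells are in play at step $t$, so the leave-one-out total is at most $d$. ∎

The first two learners do not need the states to come from a common step. Their guarantees thus also hold when one classifier is trained for all steps together.

The last lemma shows that complete labeled examples are of limited use on a new input.

**Lemma 3 (Unlabeled Inputs).** *Draw all hidden variables independently and uniformly, and run any algorithm, active or not, that labels at most $n$ inputs. Conditional on input $i$ remaining unlabeled, its expected loss on $i$ is at least:*

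1. *$(1-2RT^2/Q)\,S(n)$ in the bidding family;*
2. *$(T-R+1)/4$ in the walking family;*
3. *$1/34$ in the spot-check family.*

*Proof.* Fix all randomness other than the hidden variables, including the coins of the predictor. When an input $j$ is labeled, expose all of its own hidden variables, starting with $b_j$. Also expose the pads $p_l(j,b_j)$ of the other inputs $l$, or the pads $p_{l,t}(j,b_j)$ in the spot-check family. These variables determine $c(j,\cdot)$.

The next variable to be exposed is always determined by the values already exposed. Conditional on everything exposed during training, the other variables are therefore still independent and uniform.

Condition in this way. Let $K$ be the labeled set and let $i\notin K$. The output on $i$ is now a fixed sequence. Among the variables of $i$, only the pads indexed by $(j,b_j)$ with $j\in K$ have been exposed.

*Bidding family.* The lists and key actions in the output propose at most $RT^2$ values for $b_i$. One of them is correct with probability at most $RT^2/Q$. The output contains at most $RT$ claims, so it correctly states some unexposed pad with probability at most $RT/Q$.

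Suppose that neither event occurs. Then each $j\in K$ supplies at most one valid claim in the whole sequence, and there are no other valid claims. Let $w_t$ be the number of valid claims at step $t$, with $w_t=0$ for a key action. The loss is $\sum_t\varepsilon(w_t)$, where $\sum_t w_t\le n$. Since $\varepsilon$ is nonincreasing, this is at least $S(n)$.

*Walking family.* Call a step *informed* if it is a $\mathrm{move}(j)$, with $j\in K$, that sets $g_j$ to $b_j$. Call every other step *blind*. Between two informed moves of coordinate $j$, there must be a blind move of that coordinate. Summing over the $R-1$ coordinates gives

$$\#\text{informed}\le\#\text{blind}+R-1. \tag{2}$$

So at least $(T-R+1)/2$ steps are blind. The correct answer at a blind step is an unexposed pad, or $b_i$, or $z_i$, or $z_i$ plus a bit independent of $z_i$. In each case it is uniform. Each blind step thus contributes $1/2$ to the expected loss.

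*Spot-check family.* Apply Eq (2) to the $2\rho$ steps in the block of $i$. At least $\rho/2$ of them are blind, and at least $\rho/4$ of those use a common guess $\gamma$.

With probability $1/2$ we have $b_i\ne\gamma$; condition on this event. A key action with guess $\gamma$ is then fatal. A blind move with guess $\gamma$ is checked with probability $1/(2\rho)$, and independently has a wrong answer with probability $1/2$. Different steps use independent pads and checked pairs. The expected loss is therefore at least

$$\frac12\Big(1-\Big(1-\frac1{4\rho}\Big)^{\rho/4}\Big)\ge\frac12\big(1-e^{-1/16}\big)\ge\frac1{34}.\qquad∎$$

The theorems now follow by choosing parameters. In each proof, a lower bound averaged over the hidden variables holds for at least one member of the family.

*Proof of Theorem 1.* Proposition 1 gives the upper bound. For the lower bound, take the bidding family with uniform $\mathcal D$. It has learning curve $\varepsilon$ by Lemma 2. At least $R-n$ inputs remain unlabeled. For $R>n$ and $Q>2RT^2$, Lemma 3 gives expected loss at least

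$$\Big(1-\frac nR\Big)\Big(1-\frac{2RT^2}{Q}\Big)S(n).$$

Take $Q=R^2$ and let $R\to\infty$. ∎

*Proof of Theorem 2.* Use the walking family with $R=\min\{\lfloor k/4\rfloor,\lceil T/2\rceil\}$. It has at most $k$ actions, and $R\ge\kappa/7$. By Lemma 3, an unlabeled input has expected loss at least $T/8$.

For (a), put $u=\lfloor n/\kappa\rfloor$ and $B=14(u+1)$. Multiply all losses by $\eta=\varepsilon(B-1)$. By Lemma 2, the scaled family has learning curve

$$\eta\min\Big\{1,\frac B{m+1}\Big\}\le\varepsilon(m).$$

For $m+1\le B$, this inequality holds because $\varepsilon$ is nonincreasing. For $m+1>B$, it holds because $B\varepsilon(B-1)\le(m+1)\varepsilon(m)$.

There are $BR\ge2\kappa(u+1)>2n$ inputs, so at least half remain unlabeled. Under uniform $\mathcal D$, the expected loss is at least $\eta T/16$. Regularity gives $\eta\ge\varepsilon(u)/14$, which proves (a).

For (b), take $B=d$ and do not rescale. Add one input on which every output has loss zero; the learner can ignore it. Give each of the other $N=dR$ inputs probability $1/\max\{N,2n\}$, and give the new input the remaining mass. Each of the $N$ inputs is absent from the sample with probability at least $1/2$. Their expected unlabeled mass is thus at least

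$$\frac12\min\Big\{1,\frac N{2n}\Big\}. \tag{3}$$

Multiply by $T/8$ and use $N\ge d\kappa/7$. ∎

*Proof of Theorem 3.* Use the spot-check family with $\rho=\min\{\lfloor k/8\rfloor,\lfloor T/2\rfloor\}$. It has at most $k$ actions and learning curve $d/(m+1)$. Its number of inputs is

$$N=\Big\lfloor\frac T{2\rho}\Big\rfloor\cdot2\rho d\,(\rho+1)\ge\frac{dT}{2}\cdot\frac\kappa8.$$

Add a zero-loss input and choose $\mathcal D$ as in the proof of Theorem 2(b). Eq (3) and Lemma 3 give expected loss at least $\frac1{68}\min\{1,dT\kappa/(32n)\}$. ∎

## 5 Comparison to Alternative Techniques

### 5.1 Cross-Validation

The cross-validation proposed in [8], like stacked sequential learning [6], generates the states of an example with classifiers that were not trained on it. Every such procedure is a structured learning algorithm in our sense. So are SEARN with any interpolation schedule, DAgger [21] and LOLS [5].

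The lower bounds therefore apply to all of them, with any roll-outs and any arrangement of folds. Cross-validation may help on particular problems. Under Definition 3 alone, its worst-case guarantee cannot be better than $S(n)$.

### 5.2 Voting

With few actions and a zero-one loss, data can be reused. The next theorem shows that the polynomial dependence on $k$ in Theorem 3 is necessary. Its proof combines boosting [11] with the leave-one-out argument for stable compression schemes (see [4]).

**Theorem 4.** *Let $\mathcal C$ be a family of $\{0,1\}$-valued losses with at most $k\ge2$ actions and learning curve $d/(m+1)$, where $d\ge1$ is an integer. Then*

$$M_n(\mathcal C)\le\frac{17\,d\,k^2\,T\ln(n+1)}{n+1}.$$

*Proof.* All regrets lie in $\{0,1\}$. Put $m=4kd$ and $J=\lceil3k\ln(n+1)\rceil$.

Train the steps in order, keeping a current state for each example. At the start of a step, give every example weight $1$. Then repeat the following $J$ times:

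1. Draw $m$ current states independently, in proportion to their weights.
2. Learn a classifier from these states and their regrets.
3. Double the weight of each example on which this classifier has regret $1$.

The policy for the step is the plurality vote of the $J$ classifiers, with a fixed rule for ties. Advance all current states with that vote.

For the analysis, run the procedure on $n+1$ examples with the same $m$ and $J$. Given the past, each classifier has expected weighted error at most $1/(4k)$. The expected total weight at the end of a step is therefore at most $(n+1)e^{J/(4k)}$.

The plurality action receives at least $J/k$ votes. If it has regret $1$ on an example, that example has weight at least $2^{J/k}$. The expected number of such examples in a step is at most

$$(n+1)\exp\!\big(-(\ln2-\tfrac14)J/k\big)\le1.$$

Call an example *marked* if it is ever drawn, or if the vote ever has regret $1$ on it. The expected number of marked examples is at most $T(mJ+1)$. By symmetry, example $n+1$ is marked with probability at most $T(mJ+1)/(n+1)$.

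Implement each draw by giving every example $j$ a fresh unit exponential variable $E_j$ and selecting the least ratio of $E_j$ to its weight. Use the same variables, and the same coins for the learner, in a run on the first $n$ examples. If example $n+1$ is never drawn, induction over the draws shows that the two runs learn the same classifiers.

Hence, if example $n+1$ is unmarked, the policy trained without it has loss zero on it, by Eq (1). Finally, $mJ+1\le17dk^2\ln(n+1)$. ∎

### 5.3 Capacity Control

The other remedy in [8] is to keep the classifiers from overfitting. A strong form of that assumption removes the extra factor for any number of actions. The next proposition adapts Montasser's idea of bagging robust empirical risk minimizers [18]. We include it to show where the lower bounds stop.

**Proposition 2.** *Suppose that each step $t$ has a class $H_t$ of classifiers such that, for every $c\in\mathcal C$:*

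1. *some member of $H_t$ has zero regret at all states of step $t$;*
2. *for every distribution $\mu$ on these states, the largest $\mu$-average regret among the members with zero regret on $n$ independent draws has expectation at most $\varepsilon(n)$.*

*Then $M_n(\mathcal C)\le e\,T\varepsilon(n)$.*

*Proof.* Independently for each step $t$, resample $n$ training inputs with replacement. Choose the first member of $H_t$, in a fixed order, that has zero regret at *all* step-$t$ states of those inputs.

Fix $t$ and inputs $x_1,\dots,x_{n+1}$. Let $I$ be uniform in $[n+1]^n$, and let $h_I$ be the classifier chosen for the resample indexed by $I$. Put $f(s)=\mathbb E_I\,r(s,h_I(s))$, and let $s_j$ maximize $f$ among the step-$t$ states of $x_j$.

The states indexed by $I$ are independent uniform draws from $s_1,\dots,s_{n+1}$, and $h_I$ has zero regret on them. By the second assumption, the average of the $f(s_j)$ is at most $\varepsilon(n)$.

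Holding out $x_j$ amounts to conditioning $I$ to avoid $j$, an event of probability at least $1/e$. Given the inputs, the test state at step $t$ is independent of that step's resample. Its expected regret is thus at most $e\,f(s_j)$. Average over $j$ and apply Eq (1). ∎

Thus it matters whether *some* learner generalizes or *every* consistent classifier does. The difference can be a factor of order $T$ in sample size.

### 5.4 Earlier Bounds on the Horizon

Kääriäinen [16] and Ross and Bagnell [20] showed that errors can accumulate quadratically when classifiers are trained on correct histories. Those results concern one training rule, and training on the policy's own states avoids them.

Rajaraman, Yang, Jiao and Ramchandran [19] proved a lower bound of order $|\mathcal S|T^2/n$ for tabular imitation with state set $\mathcal S$ and unknown transitions. There a single action can have regret of order $T$. In our notation, their bound corresponds to $T\varepsilon(n)$ with $\varepsilon(n)$ of order $|\mathcal S|T/n$. Our bounds exceed $T\varepsilon(n)$ by a further factor of up to $T$, with known deterministic transitions and complete cost information. We know of no earlier lower bound of this kind.

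Several positive results avoid a dependence on the horizon. Foster, Block and Misra [10] assume a finite policy class containing the expert. Li [17] and Altabaa, Lafferty and Montasser [1] learn complete traces of a deterministic next-token rule from a learnable class. These results assume that the demonstrated rule can be learned. Definition 3 asks only that some action of low regret can be found, and Theorem 3 shows how much this weaker assumption can cost.

Joshi et al. [15] and Hanneke et al. [12] study a single prediction with several correct answers. Our results concern the composition of such predictions.

### 5.5 Adaptive Data Analysis

For statistical queries, reuse beats splitting: the sample size needed for $T$ adaptive queries grows only as about $\sqrt T$ [2]. Theorems 1 and 2 show that no such saving is generally available for adaptive learning problems with many actions.

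The lower bounds of Hardt and Ullman [13] and of Steinke and Ullman [22] identify sample points from an algorithm's answers, in the spirit of traitor tracing [9]. We borrow the idea of identifying and then disabling sample points. The additional requirement here is that *every* one-step distribution remain learnable, including those on which the sample has been disabled. Labels that encode information about other inputs also appear in multiclass constructions such as those of Daniely and Shalev-Shwartz [7].

## 6 Discussion and Conclusions

For noise-free problems whose one-step regrets are learnable along a regular curve, we have shown that:

- Sample splitting attains the exact worst-case minimax loss when the number of actions is unrestricted.
- It is optimal up to a constant factor with $\max\{4,T\}$ actions, even among active algorithms that know the input distribution.
- For zero-one losses, $k\ge8$ actions and the curve $d/(m+1)$, the worst-case overhead in sample size lies between the orders $\min\{k,T\}$ and $\min\{k^2\log(n+1),T\}$.

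These results are consistent with the guarantee of [8], which does not depend on the size of the search space. They show that the data needed to realize such a guarantee can depend on the branching factor.

One limitation is that Definition 3 uses regrets under optimal completion. The main theorem of [8] uses roll-outs of the current policy. The two agree when that policy acts optimally after the decision being learned, as in forward training. Our lower bounds apply to algorithms with any roll-outs, but we do not claim that all of their classification problems are learnable in our families.

A second limitation is that the families are artificial. They show that a better sample bound needs more than learnability of the steps, and Proposition 2 gives one sufficient assumption.

Two questions about few actions remain open. For zero-one losses, we have not determined whether the overhead grows as $k$, as $k^2$, or in between. For general losses and constant $k$, we do not know whether it must grow with $T$ at all.
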